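\documentclass[reqno]{amsart}

\usepackage{amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb C}}
\newcommand{\BQ}{{\mathbb Q}}
\newcommand{\BT}{{\mathbb T}}
\newcommand{\BZ}{{\mathbb Z}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bQ}{{\mathbf Q}}
\newcommand{\bR}{{\mathbf R}}
\newcommand{\bS}{{\mathbf S}}
\newcommand{\bDe}{{\boldsymbol\Delta}}
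\newcommand{\Ball}{\overline{\mathcal B}{\boldsymbol\Delta}}
\newcommand{\De}{\Delta}
\newcommand{\Ga}{\Gamma}
\newcommand{\ep}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\inn}[2]{\langle #1,#2\rangle}
\newcommand{\val}{\operatorname{val}^{*}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[The partially commutative multidimensional setting]
{Structured singular value versus diagonal scaling: the partially
commutative multidimensional setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The structured singular value $\mu$ measures robustness against
structured uncertainty, and diagonal scaling supplies a convex upper
bound $\wh\mu$ for it. For a system evolving along one axis, the two
agree once the uncertain parameters are allowed to be arbitrary
operators. On the lattice $\BZ^d$ there are many more kinds of
uncertainty, since in each direction a block may or may not vary and may
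or may not have memory. We consider finitely many blocks of finite size
and multiplicity, each having at least one direction in which it both
varies and has memory. We show that $\mu=\wh\mu$ for all bounded
shift-invariant plants if and only if no two blocks commute. The blocks
need not have a direction in common: an error-correcting code takes the
place of the common time axis. A Bounded Real Lemma follows. When two
such kinds of block do commute, no other algorithmic test can replace
scaling. Using the theorem ${\rm MIP}^*={\rm RE}$, we show that $\mu$ of
a constant matrix is then not computable, even if all blocks are scalar
and nonrepeated (their number being part of the data). For two repeated
full blocks of unrestricted size and multiplicity it cannot be
approximated within any constant factor.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Let $\bDe$ be a linear space of block-diagonal operators, thought of as
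the admissible perturbations of a plant $M$. The structured singular
value of Doyle \cite{Doyle} and Safonov \cite{Safonov} is the number
\begin{equation}\label{ssv}
\mu_{\bDe}(M)=\frac{1}{\inf\{\|\De\|\colon \De\in\bDe,\
I-\De M\text{ is not invertible}\}}.
\end{equation}
It is bounded above by $\wh\mu_{\bDe}(M)$, the infimum of the norms of
the operators obtained from $M$ by similarities which commute with the
perturbations. When the uncertain parameters are complex numbers, the
computation of $\wh\mu$ is a Linear Matrix Inequality (LMI) problem, but
$\mu=\wh\mu$ is guaranteed only for a short list of structures \cite{PD}.

The picture changes when the parameters are arbitrary operators on
$\ell^2$, that is, time-varying systems with memory. Then
\begin{equation}\label{equality}
\mu_{\bDe}(M)=\wh\mu_{\bDe}(M)
\end{equation}
for every time-invariant plant. This goes back to Megretski-Treil
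\cite{MT}, Shamma \cite{Shamma} and Paganini \cite{Paganini}, and is
closely related to the lifting theorems of Bercovici, Foias, Khargonekar
and Tannenbaum \cite{BFT,BFKT}. Ball, Groenewald and ter Horst
\cite{BGtH} proved \eqref{equality} for blocks of any finite size and
multiplicity. They also showed that, for constant plants, it is
equivalent to the strict Bounded Real Lemma of \cite{BGM}, and they
presented it as an instance of a principle: a result which fails for
commuting variables is often restored for freely noncommuting ones.

Multidimensional systems lead naturally to the territory between these two
settings. Let the signals be indexed by $\BZ^d$, as they are for a
spatially invariant array \cite{BPD} or a multidimensional filter (see
\cite{BtH} for a survey of multidimensional robust control). An uncertain
block then has a set $F$ of directions in which it may vary and a set $G$
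of directions in which it may have memory. We call $(F,G)$ its
\emph{type}. Blocks which vary in no direction are treated by
Gorinevsky-Stein \cite{GS}, and the necessity of scaled small gain for
blocks which vary in both time and space is studied by Chandra-D'Andrea
\cite{CD} and Sarwar-Voulgaris-Salapaka \cite{SVS}. If different blocks
have different types, however, some pairs of blocks commute and others do
not. This raises two questions:
\begin{itemize}
\item[(Q1)] How much noncommutativity does \eqref{equality} require?
\item[(Q2)] When \eqref{equality} fails, can some more elaborate test, for
instance a hierarchy of LMIs, take the place of diagonal scaling?
\end{itemize}

We answer both questions for finite structures in which every block
satisfies $F\cap G\neq\emptyset$. This says that the entries of each
individual block range over a noncommutative algebra, and it excludes the
classical source of the gap between $\mu$ and $\wh\mu$. Our Main Result
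(Theorem \ref{T:I}) is that, for such a structure, \emph{equality
\eqref{equality} holds for all shift-invariant plants if and only if no
two blocks commute}. The scaling attached to a block depends on the
frequencies of just those directions in which the block does not vary, and
the destabilizing perturbation can be taken causal. The case $d=1$ gives
Theorem 5.1 of \cite{BGtH}.

The criterion involves only pairs of blocks, and it can hold when the
algebras of the blocks have only the scalars in common. The known proofs
of \eqref{equality} store several signals far apart on a time axis to
which all the blocks have access, and in our setting there may be no such
axis. We store the signals instead in a subspace on which every block can
implement the same full matrix algebra, each by means of its own
directions. The subspace is a form of the Bacon-Shor quantum code
\cite{Shor,Bacon}. The idea that a pairwise condition should suffice comes
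from quantum secret sharing \cite{CGL,Gottesman}, where a state can be
made recoverable from each of several sets of shares exactly when any two
of the sets meet.

Our second result (Theorem \ref{T:II}) gives a negative answer to (Q2).
If two of the types commute, then no algorithm computes $\mu$ to
prescribed accuracy for structures built from these types, even for
constant plants and nonrepeated scalar blocks. With repeated blocks, no
algorithm approximates it within a constant factor. By comparison, the
classical structured singular value is computable, although NP-hard in
general \cite{BYDM}. The joint spectral radius gives rise to an
undecidable problem \cite{BT}, but it can still be computed to any
accuracy. The source of uncomputability here is the theorem
${\rm MIP}^*={\rm RE}$ of Ji, Natarajan, Vidick, Wright and Yuen
\cite{JNVWY}. For repeated blocks, the reduction combines the known
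description of nonlocal games by tensor norms (see \cite{PV}) with a
linearization. For nonrepeated blocks a further argument is needed,
because the measurements in a game must be recovered from parameters each
of which occurs only once.

The paper is organized as follows. Section \ref{S:prelim} introduces the
algebras associated with types and proves an approximate Douglas lemma for
them. Section \ref{S:formalism} describes the uncertainty structures and
states the two theorems. In Section \ref{S:exact} we prove
\eqref{equality} when no two blocks commute and derive the Bounded Real
Lemma. Section \ref{S:gap} completes the proof of the Main Result by
producing a gap from any commuting pair of blocks. Section \ref{S:games}
contains the proof of Theorem \ref{T:II}.

\section{Preliminaries on tensor products and commutants}\label{S:prelim}

We use \cite{Takesaki} as a general reference for von Neumann algebras.
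Throughout, $\cK=\ell^2(\BZ^d)$. For $s\in\BZ^d$ the translation $V^s$ is
given by $(V^sf)(t)=f(t-s)$, and $V_j$ is translation by the $j$-th unit
vector ${\bf e}_j$. An operator on $\cK$ also acts on vector-valued
signals, componentwise, and we keep the same symbol for it. We write
$r(T)$ for the spectral radius of $T$, and $T\prec0$ if
$T\preceq-\delta I$ for some $\delta>0$.

A \emph{type} is a pair $\tau=(F,G)$ of subsets of $\{1,\dots,d\}$. Let
$\cA_\tau\subset\cL(\cK)$ be the von Neumann algebra generated by the
multiplications by bounded functions of $(t_j)_{j\in F}$ and by the shifts
$V_j$ with $j\in G$. Under the identification
$\cK=\ell^2(\BZ)^{\otimes d}$ this is a tensor product, with $j$-th factor
as follows:
\[
\begin{array}{c|cc}
 & j\notin G & j\in G\\ \hline
j\notin F & \BC I & \text{convolution operators}\\
j\in F & \text{multiplication operators} & \cL(\ell^2(\BZ))
\end{array}
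\]
Taking commutants factor by factor gives
$\cA_{(F,G)}'=\cA_{(G^c,F^c)}$. We say that two types \emph{commute} if
their algebras do. Thus
\begin{equation}\label{commute}
(F,G)\text{ and }(F',G')\text{ commute}\iff
F\cap G'=F'\cap G=\emptyset .
\end{equation}
A type is \emph{noncommutative} if it does not commute with itself, that
is, if $F\cap G\ne\emptyset$. We shall use the following facts.
\begin{itemize}
\item[(i)] Conjugation by any $V^s$ preserves $\cA_\tau$ and $\cA_\tau'$.
\item[(ii)] The elements of $\cA_\tau'$ which commute with all translations
are the Fourier multipliers whose symbols in $L^\infty(\BT^d)$ do not
depend on the variables $z_j$, $j\in F$.
\item[(iii)] Let $\cA^0_\tau$ be the span of the operators $\varphi V^s$,
where $\varphi$ is a periodic function of $(t_j)_{j\in F}$ and $s$ is
supported in $G$. This is a strongly dense $*$-subalgebra of $\cA_\tau$.
By the Kaplansky density theorem, every contractive matrix over $\cA_\tau$
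is a strong limit of contractive matrices over $\cA_\tau^0$.
\item[(iv)] If $s_1,\dots,s_n\in\BZ^d$ are distinct, then
$\|\sum_iV^{Ns_i}f_i\|^2\to\sum_i\|f_i\|^2$ as $N\to\infty$.
\end{itemize}

The next result is an approximate form, for von Neumann algebras, of the
Douglas lemma \cite{Douglas} and of its structured version
\cite[Proposition 2.3]{BGtH}.

\begin{proposition}\label{P:Douglas}
Let $\cA\subset\cL(\cK)$ be a von Neumann algebra, let $\cH^\circ$ be a
finite-dimensional Hilbert space, and let
$\cN=\cA'\otimes\cL(\cH^\circ)$ act componentwise on tuples. Let
$h\in(\cK\otimes\cH^\circ)^n$ and $y\in(\cK\otimes\cH^\circ)^m$, and
consider the condition
\begin{equation}\label{dominate}
\inn{\Ga h}{h}\le\inn{\Ga y}{y}+\ep\quad\text{for all }\Ga\in\cN
\text{ with }0\preceq\Ga\preceq I.
\end{equation}
\begin{enumerate}
\item If \eqref{dominate} holds, then there is a contraction
$W\in\cA^{n\times m}$ such that
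$\|h-(W\otimes I_{\cH^\circ})y\|^2\le\ep$.
\item If $\|h\|,\|y\|\le1$ and $\|h-(W\otimes I_{\cH^\circ})y\|\le\ep/2$
for a contraction $W\in\cA^{n\times m}$, then \eqref{dominate} holds.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume \eqref{dominate}. The positive part of the selfadjoint normal
functional $T\mapsto\inn{Th}{h}-\inn{Ty}{y}$ on $\cN$ then has norm at
most $\ep$. It therefore has the form $T\mapsto\inn{Tv}{v}$, where $v$ is
a square-summable sequence in $\cK\otimes\cH^\circ$ with $\|v\|^2\le\ep$.
Hence
\[
\|Th\|^2\le\|Ty\|^2+\|Tv\|^2\qquad(T\in\cN).
\]
The map $(Ty,Tv)\mapsto Th$ is thus a well-defined contraction, and the
closure of its domain reduces $\cN$. Extended by zero on the orthogonal
complement, it intertwines the actions of $\cN$, so its matrix entries lie
in $\cN'=\cA\otimes I$. Write it as $[\,W\otimes I\ \ W'\,]$. Then
$h-(W\otimes I)y=W'v$, which proves (1).

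In the situation of (2), $\Ga^{1/2}$ commutes with the entries of
$W\otimes I$, so $\|\Ga^{1/2}h\|-\|\Ga^{1/2}y\|\le\ep/2$. Multiply by
$\|\Ga^{1/2}h\|+\|\Ga^{1/2}y\|\le2$.
\end{proof}

\section{The lattice formalism}\label{S:formalism}

\subsection{The uncertainty structure and its scalings}

A \emph{structure} is specified by a finite set $\bP$ of blocks and, for
each $p\in\bP$, a type $\tau_p=(F_p,G_p)$, positive integers $n_p$ and
$m_p$, and a nonzero finite-dimensional multiplicity space $\cH^\circ_p$.
The block is \emph{scalar} if $n_p=m_p=1$ and \emph{nonrepeated} if
$\cH_p^\circ=\BC$. We abbreviate $\cA_{\tau_p}$ to $\cA_p$ and, following
the notation of \cite{BGtH}, we set
\begin{gather*}
\cH_\bS=\bigoplus_{p\in\bP}(\cK\otimes\cH_p^\circ)^{n_p},\qquad
\cH_\bR=\bigoplus_{p\in\bP}(\cK\otimes\cH_p^\circ)^{m_p},\\
\bDe=\Big\{\bigoplus_{p\in\bP}W_p\otimes I_{\cH_p^\circ}\colon
W_p\in\cA_p^{n_p\times m_p}\Big\}\subset\cL(\cH_\bR,\cH_\bS).
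\end{gather*}
The closed unit ball of $\bDe$ is denoted by $\Ball$. An operator is
\emph{causal} if its matrix entry at $(s,t)\in\BZ^d\times\BZ^d$ vanishes
unless $s_j\ge t_j$ for all $j$.

A \emph{plant} is a bounded operator $M\colon\cH_\bS\to\cH_\bR$ which
commutes with all translations. Equivalently, it is a Fourier multiplier
with a matrix symbol $M(z)$ in $L^\infty(\BT^d)$. A \emph{constant} plant
is identified with its matrix. Definition \eqref{ssv} can be rewritten as
\[
\mu_\bDe(M)=\sup\{r(\De M)\colon\De\in\Ball\}.
\]

Given operators $\Ga_p$ on $\cK\otimes\cH_p^\circ$, let $\Ga_\bS$ and
$\Ga_\bR$ be the operators on $\cH_\bS$ and $\cH_\bR$ which act as $\Ga_p$
on every copy of $\cK\otimes\cH^\circ_p$. We call $\Ga=(\Ga_p)$ a
\emph{scaling} if each $\Ga_p$ is a bounded, positive, invertible Fourier
multiplier whose symbol depends only on $(z_j)_{j\notin F_p}$. Put
\[
\wh\mu_\bDe(M)=\inf\{\|\Ga_\bR^{1/2}M\Ga_\bS^{-1/2}\|\colon
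\Ga\text{ a scaling}\}.
\]
Then $\wh\mu_\bDe(M)<1$ exactly when some scaling satisfies
\begin{equation}\label{LMI}
M^*\Ga_\bR M-\Ga_\bS\prec0,
\end{equation}
which is a frequency-dependent LMI. By fact (ii) we have
$\Ga_\bS^{1/2}\De=\De\Ga_\bR^{1/2}$ for $\De\in\bDe$, and hence
\begin{equation}\label{easy}
\mu_\bDe(M)\le\wh\mu_\bDe(M)\le\|M\|.
\end{equation}

\subsection{Some particular structures}\label{S:examples}

The type $(\emptyset,\emptyset)$ gives the classical complex parameters.
For $d=1$ the type $(\{1\},\{1\})$ gives the enhanced structure of
\cite{BGtH}, on the two-sided axis.

Let $d=2$, with time as direction 1 and position in an array as direction
2. A time-varying perturbation which affects every site in the same way
has type $(\{1\},\{1\})$. An unknown static coupling between the sites has
type $(\{2\},\{2\})$. These two types commute. If the coupling is allowed
time-invariant dynamics, then its type becomes $(\{2\},\{1,2\})$ and the
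two types no longer commute. The scalings are the same in both cases. The
theorems below show that they give the exact answer in the second case,
while in the first case no algorithm does.

For $d=3$, take three blocks with $F_p=G_p$ equal to $\{1,2\}$, $\{2,3\}$
and $\{1,3\}$. No two commute, although the intersection of the three
algebras is $\BC I$.

\subsection{Main Results}

\begin{theorem}[Main Result]\label{T:I}
Let $\bDe$ be a structure in which every type $\tau_p$ is noncommutative.
Then $\mu_\bDe(M)=\wh\mu_\bDe(M)$ for every plant $M$ if and only if
\begin{equation}\label{NC}
(F_p\cap G_q)\cup(G_p\cap F_q)\ne\emptyset\quad\text{for all }p,q\in\bP.
\end{equation}
If \eqref{NC} holds, then the following are equivalent for each plant $M$:
\begin{enumerate}
\item $\mu_\bDe(M)<1$.
\item $I-\De M$ is bounded below for each causal $\De\in\Ball$.
\item Some scaling satisfies \eqref{LMI}.
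\end{enumerate}
\end{theorem}

In the second theorem, an \emph{instance} is a structure together with a
constant plant having entries in $\BQ(i)$.

\begin{theorem}\label{T:II}
Let $\tau$ and $\tau'$ be noncommutative types which commute with each
other.
\begin{enumerate}
\item There is an algorithm which assigns to each Turing machine a rational
$\ep>0$ and an instance $(\bDe,M)$, all of whose blocks are scalar,
nonrepeated and of type $\tau$ or $\tau'$, such that $\mu_\bDe(M)=1$ if
the machine halts and $\mu_\bDe(M)\le1-\ep$ if it does not.
\item For each $\eta>0$ there is an algorithm which assigns to each Turing
machine an instance $(\bDe,M)$ with two repeated square blocks, one of
each type, such that $\mu_\bDe(M)=1$ if the machine halts and
$\mu_\bDe(M)\le\eta$ if it does not.
\end{enumerate}
Consequently, for instances of the kind described in {\rm(1)}, no
algorithm computes $\mu$ to prescribed accuracy, and those with $\mu<1$ do
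not form a recursively enumerable set. For instances of the kind described
in {\rm(2)}, no algorithm approximates $\mu$ within a constant factor.
\end{theorem}

\begin{remark}\label{R:reduct}
In Theorem \ref{T:I} the implications (3) $\Rightarrow$ (1) $\Rightarrow$
(2) are clear from \eqref{easy}. By homogeneity, the equivalence of (1)
and (3) for all plants gives $\mu=\wh\mu$. So, under \eqref{NC}, only (2)
$\Rightarrow$ (3) needs proof.

It is convenient to measure how close a plant comes to instability by
\[
\kappa(M)=\inf\{\|(I-\De M)h\|\colon\De\in\Ball,\ \|h\|=1\}.
\]
A spectral value of largest modulus is an approximate eigenvalue, and it
can be made nonnegative by multiplying $\De$ by a unimodular scalar. Thus
\begin{equation}\label{kappa}
\kappa(M)\le1-\mu_\bDe(M)\quad\text{whenever }\|M\|\le1.
\end{equation}
\end{remark}

\section{Structured singular value versus diagonal scaling: a coding
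argument for noncommuting blocks}\label{S:exact}

\subsection{From approximate to exact destabilization}

The first lemma extends \cite[Lemma 4.3]{BGtH}. The patching in the second
half of its proof is the device of Shamma \cite{Shamma}, as used in
\cite{DP,BGtH}.

\begin{lemma}\label{L:patch}
Suppose that $F_p\ne\emptyset$ for all $p$ and that $M$ is a plant with
$\kappa(M)=0$. Then there are a causal $\De\in\Ball$ and unit vectors
$h^{(n)}$ supported in $\BZ_+^d$ such that $(I-\De M)h^{(n)}\to0$. In
particular $\mu_\bDe(M)\ge1$.
\end{lemma}

\begin{proof}
We first show that the infimum defining $\kappa(M)$ is approached by causal
perturbations. Let $\De\in\Ball$ have blocks $W_p$ and let $\|h\|=1$. By
fact (iii) we may assume that $W_p$ has entries in $\cA_p^0$. Let $N$ run
through the common multiples of the periods occurring in these entries.
For large $N$ the blocks
\[
W_p'=\Big(\prod_{j\in G_p}V_j^N\Big)W_p
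\]
define a causal $\De'\in\Ball$. For a positive integer $L$, the operator
\[
J=L^{-d/2}\sum_{s\in\{0,\dots,L-1\}^d}V^{Ns}
\]
commutes with $M$ and $\De$. By fact (iv), $\|Jf\|\to\|f\|$ and
$\limsup_N\|(V_j^N-I)Jf\|\le2L^{-1/2}\|f\|$ for every $f$. Hence
$\|Jh\|\to1$ and
\[
\limsup_{N\to\infty}\|(I-\De'M)Jh\|\le\|(I-\De M)h\|+2dL^{-1/2}\|M\|.
\]
Since $L$ is arbitrary, the claim follows.

Choose causal $\De^{(n)}\in\Ball$ and finitely supported unit vectors
$h^{(n)}$ such that $\|(I-\De^{(n)}M)h^{(n)}\|<1/n$. Choose a finite
interval $I_n$ so that the cube $I_n^d$ contains the support of $h^{(n)}$
and the part of $Mh^{(n)}$ outside the cube has norm less than $1/n$. By
fact (i) we may translate $h^{(n)}$, $\De^{(n)}$ and the cube together
along $(1,\dots,1)$. We can therefore take the $I_n$ to be disjoint
subsets of $\BZ_+$.

Fix $j_p\in F_p$ and let $P_{p,n}\in\cA_p$ be multiplication by the
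indicator function of $\{t\colon t_{j_p}\in I_n\}$. Write $P_n$ for
$\bigoplus_pP_{p,n}$ on either $\cH_\bS$ or $\cH_\bR$. These projections
are mutually orthogonal, so the strong sum $\De=\sum_nP_n\De^{(n)}P_n$ is
a causal element of $\Ball$. Finally,
\[
(I-\De M)h^{(n)}=P_n(I-\De^{(n)}M)h^{(n)}
+(P_n\De^{(n)}-\De)(I-P_n)Mh^{(n)},
\]
and the right-hand side has norm less than $3/n$.
\end{proof}

\subsection{A subspace accessible to every block}

Fix a positive integer $k$ and put $\zeta=\exp(2\pi i/k)$,
$\BZ_k=\BZ/k\BZ$ and $\bQ=\bP\times\bP$. On the finite-dimensional space
$\cE=\ell^2(\BZ_k^\bQ)$ define, for each $e\in\bQ$, the unitary operators
\[
(S_e\psi)(m)=\psi(m-1_e),\qquad (C_e\psi)(m)=\zeta^{m_e}\psi(m),
\]
where $1_e$ is the $e$-th unit vector. Then $C_eS_e=\zeta S_eC_e$, and
operators with different indices commute. The next lemma is the row and
column construction behind the Bacon-Shor code \cite{Shor,Bacon}.

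\begin{lemma}\label{L:code}
For each $e\in\bQ$ let $(X_e,Z_e)$ be either $(S_e,C_e)$ or
$(C_e^{-1},S_e)$, and set
\begin{equation}\label{rowcol}
X_p=\prod_{q\in\bP}X_{(p,q)},\qquad Z_p=\prod_{q\in\bP}Z_{(q,p)}.
\end{equation}
Then there are orthonormal vectors $\psi_a\in\cE$, $a\in\BZ_k$, such that
\[
X_p\psi_a=\psi_{a+1},\qquad Z_p\psi_a=\zeta^a\psi_a\qquad
\text{for all }p\in\bP.
\]
\end{lemma}

\begin{proof}
In both cases $Z_eX_e=\zeta X_eZ_e$ and $X_e^k=I$. The operators $Z_e$ act
on different tensor factors of $\cE$ and each has the eigenvalue 1, so
they fix a common unit vector $\phi$. For $\alpha\in\BZ_k^\bP$ put
$\phi_\alpha=\prod_pX_p^{\alpha_p}\phi$. Since
$Z_{(q,p)}\phi_\alpha=\zeta^{\alpha_q}\phi_\alpha$, these vectors are
orthonormal and $Z_p\phi_\alpha=\zeta^{\sum_q\alpha_q}\phi_\alpha$. Let
$\psi_a$ be the normalized sum of those $\phi_\alpha$ for which
$\sum_q\alpha_q=a$.
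\end{proof}

\subsection{Proof of sufficiency in Theorem \ref{T:I}}

Assume \eqref{NC}, and let $M$ be a plant for which no scaling satisfies
\eqref{LMI}. By Remark \ref{R:reduct} and Lemma \ref{L:patch} it is enough
to prove that $\kappa(M)=0$. We do this in two steps.
\begin{enumerate}
\item[\textbf{Step 1:}] For each $\ep>0$ there are an integer $k\ge1$,
vectors $h^0,\dots,h^{k-1}\in\cH_\bS$ with $\sum_a\|h^a\|^2=1$, and a
contractive $k\times k$ matrix $[\De^{aa'}]$ with entries in $\bDe$ such
that
\begin{equation}\label{lifted}
\sum_a\Big\|h^a-\sum_{a'}\De^{aa'}Mh^{a'}\Big\|^2<\ep^2 .
\end{equation}
\item[\textbf{Step 2:}] If such data exist for a given $\ep$, then
$\kappa(M)\le\ep$.
\end{enumerate}
Step 1 is a lifting statement in the spirit of \cite{BFT,BFKT}. Condition
\eqref{NC} enters only in Step 2.

\medskip
\noindent\textbf{Verification of Step 1.}
Let $\cG$ be the set of tuples $\Ga=(\Ga_p)$ with
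$\Ga_p\in\cA_p'\otimes\cL(\cH_p^\circ)$ and $0\preceq\Ga_p\preceq I$. It is
convex and compact in the weak operator topology. We claim that, for every
$\delta>0$, the set
\[
\{\Ga\in\cG\colon\Ga_\bS-M^*\Ga_\bR M\succeq\delta I\}
\]
is empty. This set is convex, compact and invariant under conjugation by
translations. If it were nonempty, the Markov-Kakutani theorem would give
a translation-invariant element $\Ga$ of it. Since
$\Ga_\bS\succeq\delta I$, fact (ii) shows that $\Ga$ would be a scaling
satisfying \eqref{LMI}, contrary to our assumption.

Let $\varrho$ range over the convex set of positive finite-rank operators
of trace 1 on $\cH_\bS$. The function
\[
\Phi(\Ga,\varrho)=\operatorname{tr}\big(\varrho\,(\Ga_\bS-M^*\Ga_\bR M)\big)
\]
is affine in each variable and continuous in $\Ga$. By the minimax theorem
\cite{Fan} and the claim,
\[
\inf_\varrho\max_{\Ga\in\cG}\Phi(\Ga,\varrho)
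=\max_{\Ga\in\cG}\inf_\varrho\Phi(\Ga,\varrho)\le0 .
\]
Choose $\varrho=\sum_{a=0}^{k-1}h^a(h^a)^*$ with
$\max_\Ga\Phi(\Ga,\varrho)\le\ep':=\ep^2/(2|\bP|)$. Letting all components
of $\Ga$ except the $p$-th vanish, we obtain
\[
\sum_a\inn{\Ga_ph^a_p}{h^a_p}\le
\sum_a\inn{\Ga_p(Mh^a)_p}{(Mh^a)_p}+\ep'.
\]
Proposition \ref{P:Douglas} now gives a contraction
$[W_p^{aa'}]\in\cA_p^{kn_p\times km_p}$ which carries $((Mh^a)_p)_a$ to
within $\sqrt{\ep'}$ of $(h^a_p)_a$. The operators
$\De^{aa'}=\bigoplus_pW_p^{aa'}\otimes I$ satisfy \eqref{lifted}.

\medskip
\noindent\textbf{Verification of Step 2.}
By fact (iii) we may assume that the blocks $W_p^{aa'}$ of $\De^{aa'}$ have
entries in $\cA_p^0$. From now on $N$ runs through the common multiples of
the periods which occur in these entries.

\emph{Choice of the code.} For each $e=(p,q)\in\bQ$, condition \eqref{NC}
allows us to choose a direction $j(e)$ and a pair $(X_e,Z_e)$ in one of
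the following two ways:
\begin{equation}\label{cases}
\begin{aligned}
&j(e)\in G_p\cap F_q, &\quad (X_e,Z_e)&=(S_e,C_e);\\
&j(e)\in F_p\cap G_q, &\quad (X_e,Z_e)&=(C_e^{-1},S_e).
\end{aligned}
\end{equation}
Let $\psi_a$ be the vectors provided by Lemma \ref{L:code}.

\emph{Placing $\cE$ in the lattice.} Fix a bijection
$\nu\colon\bQ\to\{0,\dots,|\bQ|-1\}$. For an integer $L\ge2$ put $b=kL$
and $B=\{0,\dots,b-1\}^\bQ$, and define
\[
\theta\colon\BZ^\bQ\to\BZ^d,\qquad
\theta(m)=\sum_{e\in\bQ}m_e\,b^{\nu(e)}\,{\bf e}_{j(e)}.
\]
For $m\in B$, the number $m_e$ is the digit in position $\nu(e)$ of the
base $b$ expansion of $\theta(m)_{j(e)}$. In particular $\theta$ is
injective on $B$. We regard $u\in\cE\otimes\cK$ as a $\cK$-valued function
on $\BZ^\bQ$ with period $k$ in each variable, and set
\[
Ju=L^{-|\bQ|/2}\sum_{m\in B}V^{N\theta(m)}u(m)\in\cK .
\]
The same formula applies to vector-valued signals. By fact (iv) and the
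shift invariance of $M$,
\begin{equation}\label{Jiso}
\lim_{N\to\infty}\|Ju\|=\|u\|,\qquad MJ=J(I_\cE\otimes M).
\end{equation}

Let $\wh T$ be a uniformly bounded family of operators on $\cK$, indexed by
$L$ and $N$, and let $T$ be a fixed operator on $\cE\otimes\cK$. We write
$\wh T\rightsquigarrow T$ if
\[
\lim_{L\to\infty}\limsup_{N\to\infty}\|(\wh TJ-JT)u\|=0
\quad\text{for every }u\in\cE\otimes\cK .
\]
This relation respects linear combinations. It respects products, and
inverses of unitary operators, because
\begin{align*}
\wh T_1\wh T_2J-JT_1T_2&=\wh T_1(\wh T_2J-JT_2)+(\wh T_1J-JT_1)T_2,\\
\wh T^{-1}J-JT^{-1}&=-\wh T^{-1}(\wh TJ-JT)T^{-1}.
\end{align*}
Each entry $w$ of $W_p^{aa'}$ commutes with all $V^{N\theta(m)}$, so
$w\rightsquigarrow I_\cE\otimes w$.

Put $\wh S_e=V^{N\theta(1_e)}$, which is a power of $V_{j(e)}$. Since $u$
has period $b$,
\[
\big(\wh S_eJ-J(S_e\otimes I)\big)u
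=(\wh S_e^{\,b}-I)\,L^{-|\bQ|/2}\sum_{m\in B,\ m_e=0}V^{N\theta(m)}u(m-1_e).
\]
By fact (iv), the upper limit of the norm of this vector as $N\to\infty$ is
at most $2L^{-1/2}\|u\|$. Thus $\wh S_e\rightsquigarrow S_e\otimes I$.

Let $\wh C_e$ be multiplication by
\[
\zeta^{\lfloor b^{-\nu(e)}(t_{j(e)}/N+1/2)\rfloor},
\]
a unimodular function of $t_{j(e)}$ alone. If $m\in B$ and
$|t_{j(e)}-N\theta(m)_{j(e)}|<N/2$, then the exponent is congruent to $m_e$
modulo $b$, and hence modulo $k$. So
$(\wh C_e-\zeta^{m_e})V^{N\theta(m)}f\to0$ as $N\to\infty$ for every
$f\in\cK$, and $\wh C_e\rightsquigarrow C_e\otimes I$.

Now define unitary operators $\wh X_p$ and $\wh Z_p$ by \eqref{cases} and
\eqref{rowcol}, using $\wh S_e,\wh C_e$ in place of $S_e,C_e$ and taking
the products in any fixed order. By \eqref{cases}, each factor of
$\wh X_p$ and of $\wh Z_p$ is either a translation in a direction of $G_p$
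or a multiplication in a direction of $F_p$. Therefore
\begin{equation}\label{hats}
\wh X_p,\wh Z_p\in\cA_p,\qquad
\wh X_p\rightsquigarrow X_p\otimes I,\qquad
\wh Z_p\rightsquigarrow Z_p\otimes I .
\end{equation}

\emph{Construction of the perturbation.} For $0\le a<k$ let
$g_a(z)=k^{-1}\sum_{l=0}^{k-1}(\zeta^{-a}z)^l$. Then
$g_a(\zeta^c)=\delta_{ac}$, and $\sum_a|g_a|^2=1$ on $\BT$ by Parseval's
identity. Put
\[
R_{p,a}=g_a(Z_p)X_p^a,\qquad
\wh R_{p,a}=g_a(\wh Z_p)\wh X_p^a\in\cA_p .
\]
Lemma \ref{L:code} gives $R_{p,a}\psi_0=\psi_a$ and
$R_{p,a'}^*\psi_c=\delta_{a'c}\psi_0$, so that
\begin{equation}\label{units}
R_{p,a}R_{p,a'}^*\psi_c=\delta_{a'c}\,\psi_a\quad\text{for every }p.
\end{equation}
Since $\sum_a\wh R_{p,a}\wh R_{p,a}^*=I$, the operator
\[
\wh W_p=\sum_{a,a'}\wh R_{p,a}W_p^{aa'}\wh R_{p,a'}^*
\in\cA_p^{n_p\times m_p}
\]
is a contraction. These blocks define $\wh\De\in\Ball$. Both $\wh R_{p,a}$
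and its adjoint are polynomials in $\wh X_p^{\pm1}$ and $\wh Z_p^{\pm1}$.
It follows from \eqref{hats} that, entry by entry,
\[
\wh\De\rightsquigarrow T:=\bigoplus_{p\in\bP}\sum_{a,a'}
R_{p,a}R_{p,a'}^*\otimes W_p^{aa'}\otimes I_{\cH_p^\circ}.
\]
Apply this to the unit vector $u=\sum_a\psi_a\otimes h^a$ and to
$y=(I_\cE\otimes M)u$. By \eqref{units},
\[
u-Ty=\sum_a\psi_a\otimes\Big(h^a-\sum_{a'}\De^{aa'}Mh^{a'}\Big),
\]
which has norm less than $\ep$. By \eqref{Jiso},
\[
(I-\wh\De M)Ju=J(u-Ty)-(\wh\De J-JT)y .
\]
Letting first $N$ and then $L$ tend to infinity, and using $\|Ju\|\to1$, we
find that $\kappa(M)\le\ep$. This completes Step 2 and the proof of
sufficiency. \qed

\subsection{The Bounded Real Lemma}

The passage from stability to performance is the usual main loop argument
(compare \cite[Remark 4.4]{BGtH}).

\begin{corollary}\label{C:BRL}
Let $\bDe$ be a structure satisfying \eqref{NC}, let $\cU$ and $\cY$ be
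nonzero finite-dimensional Hilbert spaces, and let
\[
{\bf U}=\begin{bmatrix}A&B\\ C&D\end{bmatrix}\colon
\begin{bmatrix}\cH_\bS\\ \cK\otimes\cU\end{bmatrix}\to
\begin{bmatrix}\cH_\bR\\ \cK\otimes\cY\end{bmatrix}
\]
be bounded and commute with all translations. Then the following are
equivalent:
\begin{enumerate}
\item For each $\De\in\Ball$, the operator $I-\De A$ is invertible and
$S(\De)=D+C(I-\De A)^{-1}\De B$ has norm less than $1$.
\item There is a scaling $\Ga$ such that
\[
{\bf U}^*\begin{bmatrix}\Ga_\bR&0\\0&I\end{bmatrix}{\bf U}
-\begin{bmatrix}\Ga_\bS&0\\0&I\end{bmatrix}\prec0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Adjoin a nonrepeated block $W_0\in\cL(\cK\otimes\cY,\cK\otimes\cU)$ with
$F_0=G_0=\{1,\dots,d\}$. The enlarged structure still satisfies
\eqref{NC}. The scaling of the new block is a positive constant, which can
be normalized to 1. By Theorem \ref{T:I}, statement (2) holds if and only
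if $I-\diag(\De,W_0){\bf U}$ is invertible for all contractive $\De$ and
$W_0$. Taking $W_0=0$ and then passing to a Schur complement, we see that
this means that $I-\De A$ and $I-W_0S(\De)$ are always invertible. This is
statement (1), since $W_0=S(\De)^*/\|S(\De)\|^2$ destroys invertibility
when $\|S(\De)\|\ge1$.
\end{proof}

\begin{remark}\label{R:orthant}
Suppose that \eqref{NC} holds and that $M$ is causal. Then $M$ and all
causal perturbations restrict to signals supported in $\BZ_+^d$. If
\eqref{LMI} has a solution and $\De\in\Ball$ is causal, then the Neumann
series shows that $I-\De M$ has a bounded causal inverse. If \eqref{LMI}
has no solution, then Lemma \ref{L:patch} gives a causal $\De\in\Ball$ for
which the restriction of $I-\De M$ is not bounded below. So \eqref{LMI} is
also the exact condition for robust causal stability on the orthant. For
$d=1$ this yields the nontrivial implication in \cite[Theorem 5.1]{BGtH}.
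\end{remark}

\begin{remark}\label{R:finite}
If $M$ is constant, then integration of \eqref{LMI} over $\BT^d$ produces a
constant scaling. In this case $\wh\mu$ does not depend on the types and is
given by a single finite LMI. If the symbol of $M$ is continuous, then
convolution of the symbols $\Ga_p(z)$ with a Fej\'er kernel of high order
preserves \eqref{LMI}, by the uniform continuity of $M(z)$. The scalings
can then be taken to be trigonometric polynomials with coefficients in
$\BQ(i)$. If $M(z)$ is also such a polynomial, each candidate can be tested
by Tarski's decision procedure. Under \eqref{NC}, therefore, every such
plant with $\mu<1$ has a finite certificate of this fact, and a search will
find it. Theorem \ref{T:II} rules out any system of certificates with these
properties when two noncommutative types commute.
\end{remark}

\section{The gap caused by two commuting blocks}\label{S:gap}

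For two nonrepeated blocks and a constant plant, $\mu=\wh\mu$ holds already
with complex parameters \cite{Doyle}. To prove necessity in Theorem
\ref{T:I} for every structure we must therefore use the dynamics of the
plant.

\begin{proposition}\label{P:gap}
Suppose that a structure contains blocks $p$ and $q$ whose types are
noncommutative and commute with each other. Then there is a plant $M$ with
$\mu_\bDe(M)<\wh\mu_\bDe(M)=1$.
\end{proposition}

\begin{proof}
The plant will involve only one entry of one copy of each of $W_p$ and
$W_q$, and will be zero on all other channels. On discarding the other
channels, perturbations compress to perturbations, $r(\De M)$ is
unchanged, and a solution of \eqref{LMI} compresses to a solution. We may
therefore assume that $\bP=\{p,q\}$ and that both blocks are scalar and
nonrepeated.

Pick $j\in F_p\cap G_p$ and $j'\in F_q\cap G_q$. By \eqref{commute},
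$j\ne j'$. Let $P_\pm$ and $Q_\pm$ be the spectral projections of $V_j$ and
of $V_{j'}$ for the upper and lower half circles. Then
\[
P_\pm\in\cA_p\subset\cA_q',\qquad Q_\pm\in\cA_q\subset\cA_p' .
\]
With $c=4/5$ and $s=3/5$, define unit vectors in $\BC^2$ by
\[
\begin{array}{c|cccc}
\alpha\beta & ++ & +- & -+ & --\\ \hline
x^{\alpha\beta} & (c,s) & (s,c) & (s,c) & (c,s)\\
y^{\alpha\beta} & (s,c) & (-c,s) & (c,s) & (s,c)
\end{array}
\]
and let $M$ be the partial isometry
$\sum_{\alpha,\beta}P_\alpha Q_\beta\otimes
y^{\alpha\beta}(x^{\alpha\beta})^*$.

Suppose that a scaling satisfies \eqref{LMI}. On the part of $\BT^d$
corresponding to $P_\alpha Q_\beta$, test the inequality on
$x^{\alpha\beta}$. This gives
\[
\alpha\beta\,(c^2-s^2)\,(\Ga_q(z)-\Ga_p(z))<0\quad\text{almost everywhere.}
\]
But the left-hand side has integral zero over $\BT^d$, because $\Ga_p$ does
not depend on $z_j$ and $\Ga_q$ does not depend on $z_{j'}$. Hence
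$\wh\mu_\bDe(M)=1$.

Now suppose that $\mu_\bDe(M)=1$. By \eqref{kappa} there is a sequence of
pairs $(\De,h)$, with $\De\in\Ball$ and $\|h\|=1$, along which
$(I-\De M)h\to0$. We suppress the index. Since $\|Mh\|\to1$, we may assume
that $h$ lies in the initial space of $M$. Then
\[
h=\sum\xi_{\alpha\beta}\otimes x^{\alpha\beta},\qquad
Mh=\sum\xi_{\alpha\beta}\otimes y^{\alpha\beta},
\]
with $\xi_{\alpha\beta}\in P_\alpha Q_\beta\cK$ and
$\sum\|\xi_{\alpha\beta}\|^2=1$. Define a functional on $\cA_p'$ by
\[
\phi_p(T)=\inn{Th_p}{h_p}-\inn{T(Mh)_p}{(Mh)_p},
\]
and define $\phi_q$ on $\cA_q'$ in the same way. By Proposition
\ref{P:Douglas}(2), both functionals are at most $o(1)$ on positive
contractions, uniformly. Since $\phi_p(I)+\phi_q(I)=0$, both values at $I$
tend to zero. Applying the upper bound to $\Ga$ and to $I-\Ga$, we conclude
that $\|\phi_p\|\to0$ and $\|\phi_q\|\to0$.

Elements of $\cA_p'$ commute with $P_\pm$, and elements of $\cA_q'$ commute
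with $Q_\pm$. The table therefore gives
\begin{align}
\phi_p(Q_\beta)&=\beta(c^2-s^2)\big(\|\xi_{+\beta}\|^2-\|\xi_{-\beta}\|^2\big),
\label{g1}\\
\phi_q(P_+TP_+)&=(c^2-s^2)\big(\inn{T\xi_{+-}}{\xi_{+-}}
-\inn{T\xi_{++}}{\xi_{++}}\big)\quad(T\in\cA_q'),\label{g2}\\
\phi_p(Q_+TQ_-)&=2cs\,\inn{T\xi_{+-}}{\xi_{++}}\quad(T\in\cA_p').\label{g3}
\end{align}
By \eqref{g1}, and \eqref{g2} with $T=I$, each $\|\xi_{\alpha\beta}\|^2$
tends to $1/4$. By \eqref{g2} and Proposition \ref{P:Douglas}(1), there are
contractions $w\in\cA_q$ with $w\xi_{+-}-\xi_{++}\to0$. As
$\cA_q\subset\cA_p'$, we may take $T=w$ in \eqref{g3}. The left-hand side
then tends to $0$ and the right-hand side to $cs/2$, a contradiction.
\end{proof}

This completes the proof of Theorem \ref{T:I}.

\section{Commuting blocks and the nonlocal games of
Ji-Natarajan-Vidick-Wright-Yuen}\label{S:games}

\subsection{Nonlocal games}

A \emph{game} $\mathfrak G$ consists of disjoint finite sets of questions
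$\mathsf X,\mathsf Y$, finite sets of answers $\mathsf A,\mathsf B$, a
rational probability distribution $\pi$ on $\mathsf X\times\mathsf Y$, and
a set $\mathsf W$ of winning quadruples $(x,a,y,b)$. Its \emph{entangled
value} is
\[
\val(\mathfrak G)=\sup\Big\|\sum_{(x,a,y,b)\in\mathsf W}
\pi(x,y)\,E_{xa}\otimes E_{yb}\Big\|.
\]
The supremum is over positive operators $E_{xa}$ on one finite-dimensional
space and $E_{yb}$ on another, with $\sum_aE_{xa}=I$ and $\sum_bE_{yb}=I$
for all $x$ and $y$. By Naimark dilation these operators may be taken to be
projections. After adding answers which always lose, we may assume that
$|\mathsf A|,|\mathsf B|\ge2$. We use the following two results.

\begin{theorem}[See \cite{JNVWY}]\label{T:MIP}
There is an algorithm which assigns to each Turing machine a game
$\mathfrak G$ such that $\val(\mathfrak G)=1$ if the machine halts and
$\val(\mathfrak G)\le1/2$ if it does not.
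\end{theorem}

\begin{theorem}[See {\cite[Theorem 1]{Yuen}}]\label{T:Yuen}
Let $\mathfrak G^n$, $n\ge2$, be the game in which $n$ independent copies
of $\mathfrak G$ are played at once and all must be won. If
$\val(\mathfrak G)=1-\delta<1$, then
$\val(\mathfrak G^n)\le c\,s\,\delta^{-17}n^{-1/4}\log n$, where $c$ is a
universal constant and $s$ is the bit length of the answers in
$\mathfrak G$.
\end{theorem}

For the rest of the proof of Theorem \ref{T:II}, fix types $\tau=(F,G)$ and
$\tau'=(F',G')$ as in that theorem, and directions $j\in F\cap G$ and
$j'\in F'\cap G'$. Then $j\neq j'$, and $\cA_\tau$ and $\cA_{\tau'}$
contain all operators on the $j$-th and the $j'$-th tensor factor of $\cK$
respectively. Any choice of operators in the definition of $\val$ can
therefore be realized with $E_{xa}\in\cA_\tau$ and $E_{yb}\in\cA_{\tau'}$,
by embedding the two spaces in these factors and extending the operators by
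zero. In the other direction we have the following simple case of
Tsirelson's comparison of commuting and tensor models (see \cite{SW}).

\begin{lemma}\label{L:value}
Let $E_{xa}\in\cA_\tau$ and $E_{yb}\in\cA_{\tau'}$ be positive, with
$\sum_aE_{xa}\preceq I$ and $\sum_bE_{yb}\preceq I$. Then
$\|\sum_{\mathsf W}\pi(x,y)E_{xa}E_{yb}\|\le\val(\mathfrak G)$.
\end{lemma}

\begin{proof}
The Fourier transform in the directions of $G\setminus F$ identifies $\cK$
with $L^2(\Omega;\cK_1\otimes\cK_2)$, where
\[
\Omega=\BZ^{F\setminus G}\times\BT^{G\setminus F},\qquad
\cK_1=\ell^2(\BZ^{F\cap G}),\qquad \cK_2=\ell^2(\BZ^{(F\cup G)^c}).
\]
Elements of $\cA_\tau$ become functions on $\Omega$ with values in
$\cL(\cK_1)\otimes I$. Elements of $\cA_{\tau'}\subset\cA_\tau'$ become
functions with values in $I\otimes\cL(\cK_2)$. It is enough to prove the
bound at almost every point of $\Omega$. There the norm is the supremum of
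the norms of the compressions to tensor products of finite-dimensional
subspaces of $\cK_1$ and $\cK_2$. After compression, increase one operator
for each question so that the sums equal $I$. This can only increase the
positive operator in question, and its norm is now at most
$\val(\mathfrak G)$.
\end{proof}

\subsection{Nonrepeated scalar blocks: proof of Theorem \ref{T:II}(1)}

Let $\mathfrak G$ be the game given by Theorem \ref{T:MIP}. We call the
elements $xa$ of $\mathsf X\times\mathsf A$ and $yb$ of
$\mathsf Y\times\mathsf B$ \emph{labels}. A \emph{conflict} is an ordered
pair $(u,v)$ of labels of one of the following kinds:
\begin{itemize}
\item $(xa,xa')$ with $a\ne a'$, to which we assign the type $\tau$;
\item $(yb,yb')$ with $b\ne b'$, to which we assign the type $\tau'$;
\item $(xa,yb)$ with $\pi(x,y)>0$ and $(x,a,y,b)\notin\mathsf W$, to which
we assign the type $\tau$.
\end{itemize}
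The structure has one nonrepeated scalar block $(u,v,\omega)$ for each
conflict $(u,v)$ and each $\omega\in\{1,i,-1,-i\}$. The block has the type
of the conflict.

Let $\cT$ be the space of complex vectors $\xi=(\xi_u)$, indexed by labels,
for which all the sums $\sum_a\xi_{xa}$ and $\sum_b\xi_{yb}$ have the same
value. Define $\Lambda\colon\cT\to\BC^\bP$ by
\[
(\Lambda\xi)_{(u,v,\omega)}=\xi_u+\omega\xi_v .
\]
We have $\|\Lambda\xi\|^2=4\sum_{(u,v)}(|\xi_u|^2+|\xi_v|^2)$, and every
label occurs in a conflict. Hence
\begin{equation}\label{Lambda}
\|\xi\|^2\le\|\Lambda\xi\|^2\le|\bP|\,\|\xi\|^2 .
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\Lambda\cT$, and let $\Sigma$
be the permutation matrix which interchanges $(u,v,\omega)$ and
$(u,v,-\omega)$. The plant is the partial isometry
\[
M=\Sigma\Pi .
\]
Its entries lie in $\BQ(i)$ and can be computed from the game.

\medskip
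\noindent\textbf{The halting case.}
Here $\val(\mathfrak G)=1$. So there is a sequence of choices of a unit
vector $\psi\in\cK$ and projections $E_{xa}\in\cA_\tau$,
$E_{yb}\in\cA_{\tau'}$ such that
\[
\sum_aE_{xa}\psi=\sum_bE_{yb}\psi=\psi,\qquad
E_uE_v\psi\to0\ \text{ for every conflict }(u,v).
\]
Indeed, $E_uE_v=0$ for conflicts of the first two kinds. For the third kind,
$\pi(x,y)\|E_{xa}E_{yb}\psi\|^2$ is one term of the probability of losing.
Put $\xi_u=E_u\psi$ and $g=\Lambda\xi$. Then $\|g\|\ge1$ and $Mg=\Sigma g$.
Let $\De\in\Ball$ have the unitary entry $2E_u-I$ in the block
$(u,v,\omega)$. Then
\[
(g-\De Mg)_{(u,v,\omega)}=\xi_u+\omega\xi_v-(2E_u-I)(\xi_u-\omega\xi_v)
=2\omega E_uE_v\psi\to0 .
\]
Thus $\kappa(M)=0$. Lemma \ref{L:patch} and \eqref{easy} give
$\mu_\bDe(M)=1$.

\medskip
\noindent\textbf{The nonhalting case.}
Here $\val(\mathfrak G)\le1/2$. Let $0<\ep\le1/2$ and suppose that
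$\mu_\bDe(M)>1-\ep$. In what follows, each constant implied by the
$O$-notation is a computable function of the numbers of questions and
answers.

By \eqref{kappa} there are $\De\in\Ball$ and a unit vector $h$ with
$\|h-\De Mh\|<\ep$. Put $g=\Pi h$. Then $1-\ep\le\|g\|\le1$, so
$\|h-g\|\le\sqrt{2\ep}$ and
\[
\|g-\De\Sigma g\|\le3\ep^{1/2}.
\]
Write $g=\Lambda\xi$ with $\xi\in\cK\otimes\cT$. Then $\|\xi\|\le1$ by
\eqref{Lambda}. Let $\psi\in\cK$ be the common value of the sums
$\sum_a\xi_{xa}$ and $\sum_b\xi_{yb}$.

Let $(u,v)$ be a conflict, let $\cA$ be the algebra of its type, and let
$\Ga\in\cA'$ be a positive contraction. Apply Proposition
\ref{P:Douglas}(2) to the two blocks $(u,v,\pm\omega)$. It shows that the
values of the quadratic form of $\Ga$ at $\xi_u+\omega\xi_v$ and at
$\xi_u-\omega\xi_v$ differ by at most $6\ep^{1/2}$. The difference equals
$4\operatorname{Re}(\overline\omega\inn{\Ga\xi_u}{\xi_v})$. Take $\omega=1$
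and $\omega=i$, and decompose an arbitrary contraction into four positive
contractions. We obtain
\begin{equation}\label{orth}
\inn{T\xi_u}{\xi_v}=O(\ep^{1/2})\quad\text{for all contractions }T\in\cA'.
\end{equation}
The case $T=I$ gives
$\|\xi\|^2=(|\mathsf X|+|\mathsf Y|)\|\psi\|^2+O(\ep^{1/2})$. Together with
\eqref{Lambda} and $\|g\|\ge1/2$, this yields
\begin{equation}\label{psibig}
1=O(\|\psi\|^2+\ep^{1/2}).
\end{equation}

We now recover the measurements. Fix $x$ and let $(e_a)$ be the standard
basis of $\cH^\circ=\BC^{\mathsf A}$. Consider the single vector
$\sum_a\xi_{xa}\otimes e_a$ and the tuple $(\xi_{xa}\otimes e_a)_a$. The
quadratic forms of a positive contraction
$[\Ga_{a'a}]\in\cA_\tau'\otimes\cL(\cH^\circ)$ at these two differ by
\[
\sum_{a\ne a'}\inn{\Ga_{a'a}\xi_{xa}}{\xi_{xa'}},
\]
which is $O(\ep^{1/2})$ by \eqref{orth}. Proposition \ref{P:Douglas}(1)
gives operators $C_{xa}\in\cA_\tau$ with
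\[
\sum_aC_{xa}^*C_{xa}\preceq I,\qquad
\|C_{xa}\xi_{xa'}-\delta_{aa'}\xi_{xa}\|=O(\ep^{1/4}).
\]
In the same way we find $C_{yb}\in\cA_{\tau'}$. For every label $u$ it
follows that $\|C_u\psi-\xi_u\|=O(\ep^{1/4})$ and, since $C_u$ is a
contraction, that
\[
\|C_u^*\xi_u-\xi_u\|^2\le2\operatorname{Re}\inn{\xi_u-C_u\xi_u}{\xi_u}
=O(\ep^{1/4}).
\]
Hence the operators $E_u=C_u^*C_u$ satisfy
$\|E_u\psi-\xi_u\|=O(\ep^{1/8})$.

For each $x$ and $y$ we have
$\sum_{a,b}\inn{\xi_{yb}}{\xi_{xa}}=\|\psi\|^2$. If $\pi(x,y)>0$, the
losing terms of this sum are $O(\ep^{1/2})$ by \eqref{orth}. Lemma
\ref{L:value} therefore gives
\[
\tfrac12\|\psi\|^2\ge\sum_{\mathsf W}\pi(x,y)\inn{E_{yb}\psi}{E_{xa}\psi}
\ge\|\psi\|^2-O(\ep^{1/8}).
\]
So $\|\psi\|^2=O(\ep^{1/8})$, and \eqref{psibig} becomes
$1\le K\ep^{1/8}$ for a positive integer $K$ computable from the game. For
$\ep=(2K)^{-8}$ this is false. With this choice of $\ep$ we conclude that
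$\mu_\bDe(M)\le1-\ep$. \qed

\subsection{Repeated blocks: proof of Theorem \ref{T:II}(2)}

The following standard linearization is valid for blocks of arbitrary
types.

\begin{lemma}\label{L:linear}
Fix the types and sizes of the blocks $W_p$, and let $f$ be a homogeneous
noncommutative polynomial of degree $m\ge1$ in their entries, with rational
coefficients. Then one can compute multiplicities and a rational constant
plant $M$ such that
\[
\mu_\bDe(M)^m=\sup\{r(f(W))\colon\|W_p\|\le1\text{ for all }p\}.
\]
\end{lemma}

\begin{proof}
Write $f=\sum_\gamma c_\gamma w_{\gamma,m}\cdots w_{\gamma,1}$, where each
$w_{\gamma,l}$ is an entry of one of the blocks. Give each pair
$(\gamma,l)$ its own copy of that block. There are then matrices $P$ and
$Q$ with entries 0 and 1 such that $P\De Q=Z:=\diag(w_{\gamma,l})$ for all
$\De\in\bDe$. Define a scalar matrix $H$ by
\[
(Hv)_{\gamma,l+1}=v_{\gamma,l}\quad(l<m),\qquad
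(Hv)_{\gamma,1}=\sum_{\gamma'}c_{\gamma'}v_{\gamma',m},
\]
and put $M=QHP$. Then $r(\De M)=r(ZH)$. The operator $(ZH)^m$ is block
diagonal with respect to $l$. Its diagonal blocks are cyclic rearrangements
of one product, so they have the same spectral radius. The block with
$l=m$ is the column $[w_{\gamma,m}\cdots w_{\gamma,1}]_\gamma$ times the row
$[c_\gamma]_\gamma$, and its spectral radius is $r(f(W))$.
\end{proof}

Let $\mathfrak G$ be any game. Take a square block $W_1$ of type $\tau$ and
size $|\mathsf X|(|\mathsf A|+1)$. For each $x$ single out a column
submatrix $[C_{xa}]_a$ and a row submatrix $[R_{xa}]_a$ of $W_1$, in such a
way that no two of these submatrices share a row or a column. If $W_1$ is a
contraction then so are the submatrices, and every choice of contractive
submatrices arises from some contraction $W_1$. In the same way take a block
$W_2$ of type $\tau'$, with submatrices $[C_{yb}]_b$ and $[R_{yb}]_b$. Put
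\[
f=\sum_{\mathsf W}\pi(x,y)\,R_{xa}R_{yb}C_{yb}C_{xa}.
\]
For contractive $W_1$ and $W_2$, the Cauchy-Schwarz inequality and Lemma
\ref{L:value} give
\begin{align*}
\|f\|^2&\le\Big\|\sum_{\mathsf W}\pi(x,y)R_{xa}R_{xa}^*R_{yb}R_{yb}^*\Big\|\,
\Big\|\sum_{\mathsf W}\pi(x,y)C_{xa}^*C_{xa}C_{yb}^*C_{yb}\Big\|\\
&\le\val(\mathfrak G)^2.
\end{align*}
Conversely, given operators $E_u$ as in the definition of $\val$, take
$R_u=C_u=E_u^{1/2}$. Then $f=\sum_{\mathsf W}\pi(x,y)E_{xa}E_{yb}$ is
positive, so $r(f)=\|f\|$. Lemma \ref{L:linear} thus produces an instance
with two blocks for which
\[
\mu_\bDe(M)^4=\val(\mathfrak G).
\]
Apply this construction to $\mathfrak G^n$, where $\mathfrak G$ is the game
of Theorem \ref{T:MIP}. If the machine halts, then $\val(\mathfrak G^n)=1$
for every $n$. By Theorem \ref{T:Yuen} we can compute $n$ from the answer
length so that $\val(\mathfrak G^n)\le\eta^4$ if the machine does not halt.
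This proves part (2).

The final assertions of Theorem \ref{T:II} follow because the nonhalting
machines do not form a recursively enumerable set. To exclude approximation
within a factor $C$, take $\eta<C^{-2}$. \qed

\begin{remark}\label{R:abelian}
Apply Lemma \ref{L:linear} to $f=w_1w_2-w_2w_1$, with two scalar blocks. If
the two types commute, then $\mu=0$. On the other hand $\wh\mu\ge\sqrt2$,
since $\wh\mu$ does not depend on the types (Remark \ref{R:finite}) and
anticommuting unitary operators give $r(f)=2$. The two types may be equal
here. Combining this with Theorem \ref{T:I}, we obtain a statement about an
arbitrary set of types: $\mu=\wh\mu$ holds for all structures built from
these types and all plants if and only if no two of the types, equal or
not, commute. Otherwise $\wh\mu$ is not bounded by any multiple of $\mu$.

We do not classify computability when types that commute with themselves
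are admitted. The type $(\emptyset,\emptyset)$ shows that, for constant
plants, $\mu$ can then be computable without being equal to $\wh\mu$.
\end{remark}

\end{document}
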